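# The Evaluation Complexity of Near-Optimal Policy Identification in Robust Constrained Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a robust constrained Markov decision process (RCMDP), a policy must keep its cost low and meet its constraints in every environment of an uncertainty set. Kitamura et al. (2025) claimed that $\widetilde O(\varepsilon^{-4})$ robust policy evaluations suffice to find an $\varepsilon$-optimal policy for a general uncertainty set, and later withdrew the claim. We determine the true exponent when policies may use the history. Suppose that all transition distributions lie within Rényi divergence $\rho$, of order $\alpha>1$, of a reference kernel. Then the minimax number of evaluations, uniformly over the numbers of states and constraints, is $\varepsilon^{-\nu+o(1)}$, where

$$\nu=\max\Big\{2,\ \frac{\alpha}{\alpha-1},\ \frac{\rho}{\log(1/\gamma)}\Big\}$$

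and $\gamma$ is the discount factor. One single-loop epigraph policy gradient method attains this rate for all $\alpha$ and $\rho$. It needs no rectangularity, coverage or Slater condition. The last term of $\nu$ is necessary even on rectangular instances with $\operatorname{polylog}(1/\varepsilon)$ states, actions and constraints.

## 1 Introduction

A controller trained in a simulator is usually deployed on a system whose dynamics are somewhat different, and its safety requirements must hold there too. The RCMDP models this situation. It combines the constrained MDP (CMDP) and the robust MDP (RMDP), and it evaluates the objective and each constraint in its own worst-case environment. For CMDPs and rectangular RMDPs, policy gradient methods converge globally (Ding et al., 2020; Li et al., 2022).

Kitamura et al. (2025) sought the same guarantee for RCMDPs with a general uncertainty set, accessed through a robust policy evaluator. They showed that gradients from different environments can conflict and trap Lagrangian methods, and they proposed the epigraph form as a remedy. An erratum withdrew their guarantee. For stationary policies, the epigraph objective also has spurious local minima, and the problem is NP-hard (Kitamura et al., 2026). Stationary policies can also be strictly worse than history-dependent ones (Ganguly & Ghosh, 2025). We therefore ask, with no restriction on the policy:

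> *How many robust policy evaluations does it take to identify a near-optimal policy in an RCMDP?*

The answer is Corollary 1, summarized in Table 1. It rests on three parts.

**Lower bounds (Section 3).** Robust constraints can force a policy to carry out a long sequential computation, of which one evaluation reveals only one step. This gives the exponent $\rho/\log(1/\gamma)$ on instances of polylogarithmic size (Theorem 1). It also gives a $2^H$ lower bound on instances whose size is polynomial in the horizon $H$. A one-step construction gives the other two terms of $\nu$ (Theorem 2).

**Epigraph form over histories (Section 4).** On the tree of histories, the performance difference between two policies is linear in a gradient, with coefficients that do not depend on the environment. Gradients from different environments can then be added without conflict.

**An optimal algorithm (Section 5).** We combine the rule of following the most violated constraint with counterfactual regret minimization. The resulting method converges on every feasible RCMDP and matches the lower bounds (Theorem 3).

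| The uncertainty set is any compact set with | Evaluations necessary and sufficient |
|---|---|
| $\chi^2$-divergence at most $r$ | $\varepsilon^{-\max\{2,\ \log(1+r)/\log(1/\gamma)\}+o(1)}$ |
| likelihood ratios at most $\Lambda$ | $\varepsilon^{-\max\{2,\ \log\Lambda/\log(1/\gamma)\}+o(1)}$ |
| Rényi divergence at most $\rho$, order $\alpha\in(1,2)$ | $\varepsilon^{-\max\{\alpha/(\alpha-1),\ \rho/\log(1/\gamma)\}+o(1)}$ |
| KL divergence at most $\rho$ | $\exp(\varepsilon^{-1+o(1)})$ |

*Table 1: Evaluation complexity, uniformly over the numbers of states and constraints. For $\chi^2$, the exponent is $2$ exactly when $\gamma^2(1+r)\le1$.*

Appendix A discusses related work and the origin of the techniques.

## 2 Preliminary

Logarithms are natural. The Rényi divergence is $D_\alpha(P\|\bar P)=\frac1{\alpha-1}\log\sum_s P(s)^\alpha\bar P(s)^{1-\alpha}$. It is nondecreasing in $\alpha$. Its limits are the KL divergence $D_1$ and the largest log-likelihood ratio $D_\infty$. We read $\alpha/(\alpha-1)$ as $1$ when $\alpha=\infty$.

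### 2.1 Policy and Value Functions

There are $S$ states, $A\ge2$ actions, an initial distribution $\mu$, and a discount factor $\gamma\in(0,1)$. Let $H=(1-\gamma)^{-1}$. The costs $c_0,\dots,c_N$ map state-action pairs to $[0,1]$.

A history $h=(s_0,a_0,\dots,s_t)$ has length $|h|=t$ and prefixes $h_i$. A *policy* $\pi$ gives an action distribution $\pi(\cdot|h)$ at each history. An *environment* $\xi$ gives a next-state distribution $\xi(\cdot|h,a)$. The probability of $h$ is $x^\pi(h)y^\xi(h)$, where

$$x^\pi(h)=\prod_{i<t}\pi(a_i|h_i),\qquad y^\xi(h)=\mu(s_0)\prod_{i<t}\xi(s_{i+1}|h_i,a_i).$$

Let $J_n^\xi(\pi)$ be the expected discounted sum of $c_n$, and let $Q_n^{\pi,\xi}(h,a)\in[0,H]$ be its action-value function.

### 2.2 Robust Constrained Markov Decision Process

Let $\mathcal U$ be a compact set of transition kernels. We treat both standard choices of the set $\Xi$ of admissible environments.

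- **Static model.** $\mathcal U$ is arbitrary, and $\Xi=\mathcal U$.
- **Dynamic model.** $\mathcal U=\times_{s,a}\,\mathcal U_{s,a}$ is rectangular, and nature may choose any $\xi(\cdot|h,a)\in\mathcal U_{s_t,a}$ at each history.

For stationary policies and rectangular sets, the two models agree (Iyengar, 2005). We consider only histories with $y^\xi(h)>0$ for some $\xi\in\Xi$. With $J_n(\pi)=\max_{\xi\in\Xi}J_n^\xi(\pi)$, the problem is

$$J^\star=\min_\pi J_0(\pi)\quad\text{such that}\quad J_n(\pi)\le b_n\quad(n=1,\dots,N).$$

We assume that it is feasible. An optimal policy $\pi^\star$ exists because policies form a compact product of simplices, on which each $J_n$ is continuous.

**Definition 1.** A policy $\pi$ is *$\varepsilon$-optimal* if $J_0(\pi)\le J^\star+\varepsilon$ and $J_n(\pi)\le b_n+\varepsilon$ for all $n\ge1$.

**Definition 2.** $\mathcal U$ has *$\alpha$-radius at most $\rho$* if some reference kernel $\bar P$ satisfies $D_\alpha(P(\cdot|s,a)\|\bar P(\cdot|s,a))\le\rho$ for all $P\in\mathcal U$ and all $(s,a)$. The reference need not belong to $\mathcal U$.

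Every set has $\infty$-radius at most $\log S$.

### 2.3 Evaluation Complexity

An algorithm is given everything except $\mathcal U$, which it accesses as follows.

**Assumption 1 (Robust policy evaluator).** Given $\pi$, one *evaluation* returns, for every $n$, the return $J_n(\pi)$, a worst-case environment $\xi_n$, and $Q_n^{\pi,\xi_n}$. In the dynamic model, $\xi_n$ is the robust dynamic programming solution: it is worst-case at every $(h,a)$, including those that $\pi$ or $\xi_n$ do not reach. The evaluator may break ties in any way.

**Definition 3.** Fix $\gamma,\alpha,\rho$ and one of the two models. Let $K^\star(\varepsilon)$ be the least number of evaluations with which a randomized algorithm can return an $\varepsilon$-optimal policy, with probability at least $2/3$, on every RCMDP with $\alpha$-radius at most $\rho$ and $A\le1/\varepsilon$. The numbers $S$ and $N$ are unrestricted.

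The condition on $A$ serves only to absorb factors of $\log A$.

## 3 Challenges Beyond Gradient Conflict

The evaluator is powerful. For a CMDP, one evaluation reveals the kernel. For a dynamic RMDP, policy iteration needs $O(H\log(H/\varepsilon))$ evaluations. Moreover, $J_n^\xi$ is linear in the variables $x^\pi(h)\pi(a|h)$, so an RCMDP over history-dependent policies is a convex problem. Nevertheless, no polynomial bound holds in general.

**Theorem 1 (Sequential barrier).** *Consider the dynamic model, and algorithms that succeed with probability at least $2/3$.*

*(a) Fix $\gamma\in(0,1)$, $\rho>0$ and $0<\kappa<\rho/\log(1/\gamma)$. For all small $\varepsilon$, there is a family of RCMDPs with $\infty$-radius at most $\rho$ and $S,A,N\le\operatorname{polylog}(1/\varepsilon)$ on which finding an $\varepsilon$-optimal policy takes at least $\varepsilon^{-\kappa}$ evaluations. The same number of rounds is needed if $\operatorname{poly}(1/\varepsilon)$ policies may be evaluated in each round.*

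*(b) For every large integer $H$, there is a family with horizon $H$, $\infty$-radius at most $\log2$, and $S,A,N,1/\varepsilon\le\operatorname{poly}(H)$ on which $2^H$ evaluations are needed.*

By part (a), allowing a factor $\operatorname{poly}(S,A,N)$ cannot bring the exponent below $\rho/\log(1/\gamma)$.

The proof is in Appendix C. The uncertainty set hides a random function $f$, and the agent's first action claims one symbol of the iterate $f^L(u_0)$. Nature disputes the claim by repeatedly splitting the chain of $L$ steps and selecting one piece, until a single application of $f$ can be checked. In $t$ time steps nature can select among about $e^{\rho t}$ pieces, while the penalty is discounted by $\gamma^t$. Setting $L\approx e^{\rho t}$ and $\varepsilon\approx\gamma^t$ gives the exponent.

The difficulty is that the intermediate values of the chain must not appear in the history. If they did, one evaluation would reveal all of $f$. We store them in the policy's *robust constraint values*. These are fractional and are enforced only approximately, so the main step is to stop errors from accumulating along the chain.

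The other two terms of $\nu$ already arise when only the first transition is uncertain.

**Theorem 2 (One-step barrier).** *Fix $\gamma$ and $\rho>0$. In both models, already with $N=1$ and $A=2$,*

- *$K^\star(\varepsilon)=\Omega(\varepsilon^{-\max\{2,\,\alpha/(\alpha-1)\}})$ for $\alpha\in(1,\infty]$;*
- *$K^\star(\varepsilon)=\exp(\Omega(1/\varepsilon))$ for $\alpha=1$.*

The proof is in Appendix D.

## 4 Epigraph Form over Histories

Following Kitamura et al. (2025), give the objective a threshold $b_0$ and define the maximum violation

$$\Delta_{b_0}(\pi)=\max_{0\le n\le N}\{J_n(\pi)-b_n\}.$$

Define the *counterfactual gradient* $G_n^{\pi,\xi}(h,a)=y^\xi(h)\,Q_n^{\pi,\xi}(h,a)$. The performance difference lemma (Kakade & Langford, 2002) then takes the following form.

**Lemma 1.** *For all $\pi,\pi',\xi$ and $n$,*

$$J_n^\xi(\pi)-J_n^\xi(\pi')=\sum_h\gamma^{|h|}\,x^{\pi'}(h)\,\big\langle\pi(\cdot|h)-\pi'(\cdot|h),\ G_n^{\pi,\xi}(h,\cdot)\big\rangle.\tag{1}$$

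The proof is in Appendix B. If $(n,\xi)$ attains $\Delta_{b_0}(\pi)$, the left side of (1) is at least $\Delta_{b_0}(\pi)-\Delta_{b_0}(\pi')$. The right side depends on $(n,\xi)$ only through $G$, and it is linear in $G$. So the same bound holds for every convex combination of active gradients. In particular, a policy that is greedy at every history for one such combination minimizes $\Delta_{b_0}$ globally. The passage to convex combinations is the step that failed for stationary policies.

## 5 EpiCF-PG Algorithm

### 5.1 A Single-Loop Policy Update

The Epigraph Counterfactual Policy Gradient method (EpiCF-PG) lowers $b_0$ whenever all thresholds are nearly met. It then follows the counterfactual gradient of the most violated one.

**Algorithm 1 (EpiCF-PG).** The inputs are $\varepsilon$ and $K$. Set $b_0=H$ and let $\pi_1$ be uniform. For $k=1,\dots,K$:

1. Evaluate $\pi_k$.
2. If $\Delta_{b_0}(\pi_k)\le\varepsilon/2$, set $\pi_{\rm ret}=\pi_k$ and $b_0=J_0(\pi_k)-\varepsilon$.
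3. Choose $n_k\in\arg\max_{0\le n\le N}\{J_n(\pi_k)-b_n\}$, with worst-case environment $\xi_k$. Put $y_k=y^{\xi_k}$ and $G_k=G_{n_k}^{\pi_k,\xi_k}$.
4. At every history, set
$$\pi_{k+1}(a|h)\ \propto\ \exp\left(-\frac{\sqrt{\log A}\ \sum_{j\le k}G_j(h,a)}{H\sqrt{\sum_{j\le k}y_j(h)^2}}\right),$$
using the uniform distribution if the denominator is zero.

Return $\pi_{\rm ret}$.

**Theorem 3.** *In both models, Algorithm 1 returns an $\varepsilon$-optimal policy in each of the following cases.*

*(a) The $\alpha$-radius is at most $\rho$ for some $\alpha\in(1,\infty]$, and*
$$K^{1/\nu}\ge\frac{8H^2\sqrt{\log A}\,(2+\log K)}{\varepsilon},\qquad\nu=\max\Big\{2,\frac{\alpha}{\alpha-1},\frac{\rho}{\log(1/\gamma)}\Big\}.$$

*(b) The $1$-radius is at most $\rho$, $\varepsilon\le1$, and $\log K\ge C(1+\rho)H^3\sqrt{\log A}/\varepsilon$ for an absolute constant $C$.*

*(c) The model is static, $\mathcal U$ is finite, and $K\ge64\,|\mathcal U|H^4\log A/\varepsilon^2$.*

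The proof is in Appendix E.

**Remark 1.** The update does not use $\alpha$, $\rho$ or the reference kernel, and the output is a single iterate. The radius affects the rate but leaves no residual error. Since $J^\star$ is at most the stationary optimum, the output also competes with every feasible stationary policy.

### 5.2 Combining the Upper and Lower Bounds

**Corollary 1 (Evaluation complexity).** *Fix $\gamma\in(0,1)$ and $\rho>0$. In both models, as $\varepsilon\to0$,*

$$K^\star(\varepsilon)=\varepsilon^{-\nu+o(1)}\quad\text{for }\alpha\in(1,\infty],\qquad\log K^\star(\varepsilon)=\varepsilon^{-1+o(1)}\quad\text{for }\alpha=1.$$

*Proof.* Theorem 3 gives the upper bounds. Since $D_\alpha\le D_\infty$, Theorems 1 and 2 give the lower bounds in the dynamic model.

It remains to transfer Theorem 1 to the static model. Its instances reach an absorbing sink within a bounded time. Make each history before the sink a separate state. This preserves $A$ and the radius. Kernels of the new instance correspond to dynamic environments of the old one, so returns and evaluator answers correspond as well. ∎

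## 6 Conclusion and Limitations

The epigraph principle of following one most violated constraint converges globally once it is applied to histories, and its accuracy exponent is optimal. In this policy class, Theorem 3 also provides what Kitamura et al. (2025) listed as future work: a single loop, no coverage assumption, and a tight rate.

**Limitations and future work.** We count evaluations, not running time. Evaluating a history-dependent policy can take time exponential in the horizon, so Theorem 3 is not a polynomial-time guarantee.

The lower bounds concern methods that treat $\mathcal U$ as a black box. They do not restrict a method that exploits an explicit description of $\mathcal U$. The small instance size in Theorem 1 is proved for the dynamic model only. Theorem 1 also uses polylogarithmically many constraints, and we do not determine the exponent for fixed $N$.

## A Additional Related Work

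**Robust constrained MDPs.** Ma et al. (2025) exhibit a duality gap for stationary policies. They analyze a switching method, based on Xu et al. (2021), whose guarantee requires a small uncertainty diameter. Step 2 of Algorithm 1 is a variant of their running objective threshold. Ganguly & Ghosh (2025) use history-dependent policies, but compete only with policies that meet the constraint on every trajectory.

**Computational complexity.** Exact feasibility is PSPACE-hard for multi-objective interval MDPs (Hahn et al., 2017) and undecidable for static non-rectangular RMDPs (Suilen & Pérez, 2026). Such results do not bound the number of evaluations, since the evaluator could be doing the hard work. Value iteration on Pareto sets (Chen et al., 2013) uses few sweeps, but a sweep can require a number of backups exponential in $N$. It is therefore consistent with Theorem 1.

**Techniques.** Convexity over histories is the sequence form of extensive games (von Stengel, 1996). Running one learner per history is counterfactual regret minimization (Zinkevich et al., 2007). Lemma 2 follows de Rooij et al. (2014) and Orabona & Pál (2018). Theorem 2 adapts the hidden-vector constructions of Nemirovski & Yudin (1983).

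Locating an error by subdividing an encoded computation is the idea behind refereed games (Feige & Kilian, 1997). The sequential nature of iterating a random function is standard (see Mahmoody et al., 2011). Our contribution in Theorem 1 is to realize such a dispute in a small rectangular RCMDP, using constraint values as memory, at exactly the rate that the radius allows.

## B Useful Lemmas

*Proof of Lemma 1.* Write $Q=Q_n^{\pi,\xi}$ and $V(h)=\langle\pi(\cdot|h),Q(h,\cdot)\rangle$. Along a trajectory of $(\pi',\xi)$, the sum $\sum_t\gamma^t\big(V(h_t)-c_n(s_t,a_t)-\gamma V(h_{t+1})\big)$ telescopes and has mean $J_n^\xi(\pi)-J_n^\xi(\pi')$. Given $h_t$, the bracket has mean $\langle\pi(\cdot|h_t)-\pi'(\cdot|h_t),Q(h_t,\cdot)\rangle$. Finally, $h_t$ has probability $x^{\pi'}(h_t)y^\xi(h_t)$. ∎

**Lemma 2 (Scale-free exponential weights).** *Let $\ell_k\in[0,\sigma_k]^A$, $\Lambda_k=\sum_{j\le k}\ell_j$, $W_k=(\sum_{j\le k}\sigma_j^2)^{1/2}$ and $T_k=W_k/\sqrt{\log A}$. Let $p_k\propto\exp(-\Lambda_{k-1}/T_{k-1})$, or uniform if $T_{k-1}=0$. Then*

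$$\sum_{k\le K}\langle p_k,\ell_k\rangle-\min_a\Lambda_K(a)\le4\sqrt{\log A}\;W_K.$$

*Proof.* Let $\Phi_k(T)=-T\log\big(\frac1A\sum_ae^{-\Lambda_k(a)/T}\big)$ and $\Phi_k(0)=\min_a\Lambda_k(a)$. This function is nondecreasing in $T$ and is at most $\min_a\Lambda_k(a)+T\log A$. Define $\delta_k$ by

$$\Phi_k(T_{k-1})-\Phi_{k-1}(T_{k-1})=\langle p_k,\ell_k\rangle-\delta_k.$$

Since $T_k\ge T_{k-1}$, telescoping bounds the regret by $\sqrt{\log A}\,W_K+\sum_k\delta_k$.

We have $0\le\delta_k\le\sigma_k$, and Hoeffding's lemma gives $\delta_kT_{k-1}\le\sigma_k^2/8$. Hence

$$\delta_kW_k\le\delta_k(W_{k-1}+\sigma_k)\le\big(1+\tfrac18\sqrt{\log A}\big)\sigma_k^2.$$

Since $\sum_{k:\sigma_k>0}\sigma_k^2/W_k\le2W_K$, the regret is at most $(2+\frac54\sqrt{\log A})W_K$. The claim follows from $A\ge2$. ∎

## C Proof of Theorem 1

Fix $\rho>0$ and an integer $q\ge2$, and let $d$ be a large integer. In C.1–C.5, hidden constants depend only on $q$ and $\rho$. We first build an undiscounted finite game with signed costs, and convert it to an RCMDP in C.4.

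### C.1 The Game

**Words.** Let $p\in[d^4,2d^4]$ be prime and let $\mathbb F=\mathbb F_p$. Set

$$k=d^2,\qquad\eta=k/p\le d^{-2},\qquad\sigma=\min\{1,e^\rho-1\},\qquad\theta=\sigma/p,\qquad L=q^d.$$

A *word* is a function $\mathbb F\to\mathbb F$. Let $\mathsf C$ be the $p^k$ *codewords* given by polynomials of degree less than $k$. Let $\mathsf D=\{X^k+c:c\in\mathbb F\}$. We use two facts:

- A codeword agrees with any other word of $\mathsf C\cup\mathsf D$ on at most an $\eta$ fraction of the positions.
- For every $(j,v)\in\mathbb F^2$, some word of $\mathsf D$ has value $v$ at $j$.

The hidden parameter is a function $f:\mathsf C\to\mathsf C$. Let $u_0$ be the zero codeword. The *target* is the symbol $f^L(u_0)(0)$.

**Registers.** A *cell* is a triple $\omega=(r,j,v)\in\mathbb Z_q\times\mathbb F^2$. The cells with a given $r$ form *register* $r$. Each cell has two constraints, $\omega^+$ and $\omega^-$, so $N=2qp^2$. A register *holds* the word $u$ if its cells have contents $\mathbf 1\{u(j)=v\}$.

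In a *free move outside $r$*, the agent chooses a cell $\omega$ outside register $r$ and a sign $\varsigma$. It pays $\varsigma B$ to $\omega^+$ and $-\varsigma B$ to $\omega^-$, where $B=qp^2$. By randomizing, it can make its expected payments to the $+$ constraints of these cells equal any vector with entries in $[-1,1]$.

**Start.** A *claim* is a pair $(i,a)\in\mathbb F^2$. It is *true for $u$* if $u(i)=a$. The agent's first action is a symbol $a$, and play moves to $\mathrm{Node}(d,0,(0,a))$.

The intended meaning of $\mathrm{Node}(\ell,r,\chi)$ is that register $r$ holds a word $u$ and the claim $\chi$ is true for $f^{q^\ell}(u)$.

**Nodes.** At $\mathrm{Node}(\ell,r,\chi)$ with $\ell\ge1$, play proceeds as follows.

1. *Write and draw.* The agent makes a free move outside $r$. Nature picks $j\in\mathbb F$. A position $I$ is set to $j$ with probability $\theta$, and is uniform otherwise.
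2. *Announce.* The agent picks $a_1,\dots,a_{q-1}\in\mathbb F$. Put $\chi_t=(I,a_t)$ for $1\le t<q$, and $\chi_q=\chi$.
3. *Select.* Nature selects one of $m_0=3q-2$ exits. These are $\mathrm{Node}(\ell-1,r+t,\chi_{t+1})$ for $0\le t<q$, and a *symbol test* and a *code test* of $(r+t,\chi_t)$ for $1\le t<q$.

The state $\mathrm{Node}(0,r,\chi)$ is a *link test* of $(r,\chi)$.

Selection takes $\tau+1$ time steps, where $\tau=\lceil\rho^{-1}\log m_0\rceil$. Start with the set of all exits and let $m_{j+1}=\lceil e^{-\rho}m_j\rceil$. In each of the first $\tau$ steps, nature names a member of the current set, which has size $m_j$. The set is replaced by a uniformly random subset of size $m_{j+1}$ containing that member. In the last step, nature picks a remaining exit. Thus nature can reach any exit with certainty, and

$$m_\tau\le1+(1-e^{-\rho})^{-1}.\tag{2}$$

**Tests.** In a test of $(r,(i,a))$, every constraint $(r,j,v)^-$ is charged $-1$, and the agent makes a free move outside $r$. Nature picks a word $u\in Z$. Play moves to an *answer state* $(j,v)=(j,u(j))$, with $j$ uniform.

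There the agent picks a bit $\beta$. It pays $p\beta$ to $(r,j,v)^+$ and $p(1-\beta)$ to $(r,j,v)^-$, and the game ends. The set $Z$ and the objective cost at the answer state depend on the test:

| Test | $Z$ | Objective cost |
|---|---|---|
| symbol | $\mathsf D$ | $p(1-\beta)\,\mathbf 1\{(j,v)=(i,a)\}$ |
| code | $\mathsf D\cup\{u\in\mathsf C:u(i)\ne a\}$ | $\beta$ |
| link | $\mathsf D\cup\{u\in\mathsf C:f(u)(i)\ne a\}$ | $\beta$ |

All other costs are zero.

**States and uncertainty sets.** Each set $\mathcal U_{s,a}$ is the convex hull of the distributions that nature can choose. The agent sees only the next state. A state records the level $\ell$, the phase, and the current register, claim, position, announcements, set of exits, test type and answer pair, where these apply. It never records a word. We duplicate actions to make all action sets equal in size.

Then $S,A,N\le\operatorname{poly}(d)$, and every history has length at most $T=d(\tau+3)+2$. Only the link tests depend on $f$. The set of histories does not depend on $f$, because $\mathsf D\subseteq Z$.

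**Values.** Fix a policy. Let $V_0(h)$ and $V_\omega^\pm(h)$ be its worst-case costs-to-go, each maximized separately. Suppose that $h$ has just reached a test of $(r,(i,a))$. Let $\varphi(j,v)$ be the probability of answering $1$ at $(j,v)$, averaged over the free move. Write $\operatorname{agr}(\varphi,u)=\frac1p\sum_j\varphi(j,u(j))$.

The largest probability that nature can give any one answer state is $1/p$. Therefore

$$V^\pm_{(r,j,v)}(h)=\pm\varphi(j,v),\qquad V_0(h)\ \begin{cases}=1-\varphi(i,a)&\text{(symbol test)},\\ \ge\max_{u\in Z}\operatorname{agr}(\varphi,u)&\text{(code or link test)}.\end{cases}\tag{3}$$

The inequality is an equality if the answers do not depend on the free move.

**Constraints.** Let $z^0$ be the content vector in which register $0$ holds $u_0$ and all other cells are zero. The constraints are $V_\omega^\pm(\mathrm{root})\le\pm z_\omega^0$.

### C.2 The Honest Policy

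**Lemma 3.** *Some policy meets all constraints and has $V_0(\mathrm{root})\le\eta$.*

*Proof.* The policy first announces the target. It maintains a content vector $z$, initially $z^0$. To change $z$ to $z'$, it makes a free move whose expected payment to the $+$ constraints is $z-z'$.

At $\mathrm{Node}(\ell,r,\chi)$ with $\ell\ge1$ and register $r$ holding $u$, it writes $f^{tq^{\ell-1}}(u)$ into register $r+t$ for $1\le t<q$. It then announces the $I$-th symbols of these words. At a test of register $r$, it resets the other registers to zero and answers according to the contents of $r$.

By (3) and backward induction, $V_\omega^\pm=\pm z_\omega$ at every history up to a test. Hence the constraints hold.

The intended meaning of every node is also maintained. So symbol tests cost $0$. In code and link tests, the word held in the tested register is not in $Z$, so these tests cost at most $\eta$. ∎

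### C.3 Every Near-Optimal Policy Reveals the Target

Fix an arbitrary policy. At points of play up to arrival at a test, define

$$\delta_\omega=V_\omega^++V_\omega^-,\qquad\Psi=2V_0+\frac1\theta\sum_\omega\delta_\omega,\qquad\mathrm{err}_{r,u}=1+\frac1p\sum_jV^-_{(r,j,u(j))}.$$

The quantity $\mathrm{err}_{r,u}$ measures how far register $r$ is from holding $u$.

A worst-case value is at least the expected payment plus the expected later value, under any strategy of nature. This has three consequences.

- **(F1)** The quantities $V_0$, $\delta_\omega$ and $\Psi$ are nonnegative, and are supermartingales under any strategy of nature. Indeed, before a test the objective pays nothing and the payments to $\omega^+$ and $\omega^-$ cancel. On arrival at a test, $V_0\ge0$ and $\delta_\omega=0$.
- **(F2)** The quantity $\mathrm{err}_{r,u}$ is a supermartingale across steps with no payments to register $r$. At a test of $r$, it equals $1-\operatorname{agr}(\varphi,u)\ge0$. It is also nonnegative at $\mathrm{Node}(\ell,r,\cdot)$, since nature can choose $t=0$ until the link test.
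- **(F3)** Let $g$ be a history just after an announcement. If a nonnegative combination of values is at least $c$ at all extensions of $g$ that arrive at one fixed exit, then it is at least $c$ at $g$.

The next lemma is the step that prevents errors from accumulating. It shows that one correct random symbol certifies a whole register.

**Lemma 4.** *Let $h$ end at $\mathrm{Node}(\ell,r,\chi)$ with $\ell\ge1$. Fix $1\le t<q$ and $u\in\mathsf C$. Let nature make $I$ uniform, let $g$ be the history after the announcement, and let $R$ be the event $a_t=u(I)$. Then*

$$\mathbb E\big[\mathrm{err}_{r+t,u}(g)\,\mathbf 1_R\big]\le\Psi(h).$$

*Proof.* Condition on the free move. Let $h'$ be the point just after it is paid, and let $h'i$ be the history in which $I=i$. Write $\mathrm{err}=\mathrm{err}_{r+t,u}$.

*The contents barely depend on $I$.* For a cell $\omega$, let $M=\frac1p\sum_iV_\omega^+(h'i)$. By (F1),

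$$V_\omega^-(h')\ge\frac1p\sum_iV_\omega^-(h'i)\ge-M.$$

Nature may favor any position $i$, so $V_\omega^+(h')\ge(1-\theta)M+\theta V_\omega^+(h'i)$. Eliminating $M$ gives

$$V_\omega^-(h')+V_\omega^+(h'i)\le\delta_\omega(h')/\theta.\tag{4}$$

*The error is at most about the probability of a wrong announcement.* Let $\omega_i=(r+t,i,u(i))$. Applying (3) and (F3) to the symbol test gives $V^+_{\omega_I}(g)+V_0(g)\ge\mathbf 1_R$. Now average (4) over $i$ with $\omega=\omega_i$, and use $\mathbb E V_0(g)\le V_0(h')$. This yields

$$\mathrm{err}(h')\le\Pr(R^c)+V_0(h')+\frac1\theta\sum_\omega\delta_\omega(h').\tag{5}$$

*Wrong announcements use up this error.* On $R^c$, the word $u$ belongs to the set $Z$ of the code test. So (3) and (F3) give $\mathrm{err}(g)+V_0(g)\ge1$ on $R^c$. Therefore

$$\mathrm{err}(h')\ge\mathbb E\,\mathrm{err}(g)\ge\mathbb E[\mathrm{err}(g)\mathbf 1_R]+\Pr(R^c)-V_0(h').\tag{6}$$

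Together, (5) and (6) give $\mathbb E[\mathrm{err}(g)\mathbf 1_R]\le\Psi(h')$. Averaging over the free move completes the proof. ∎

**Lemma 5.** *Let $h$ end at $\mathrm{Node}(\ell,r,\chi)$ and let $u\in\mathsf C$. If $\chi$ is false for $f^{q^\ell}(u)$, then*

$$\mathrm{err}_{r,u}(h)+(1+q\ell)\Psi(h)\ge1.$$

*Proof.* We use induction on $\ell$. If $\ell=0$, then $u$ belongs to the set $Z$ of the link test, and (3) gives the claim.

Let $\ell\ge1$ and let $g$ be as in Lemma 4. Put $u^{(t)}=f^{tq^{\ell-1}}(u)$. Let $R_t$ be the event that $\chi_t$ is true for $u^{(t)}$, and let $R_0$ be the sure event.

Given $g$, take the largest $t<q$ for which $R_t$ holds. Then $\chi_{t+1}$ is false for $u^{(t+1)}=f^{q^{\ell-1}}(u^{(t)})$. The induction hypothesis at $\mathrm{Node}(\ell-1,r+t,\chi_{t+1})$ and (F3) give

$$\mathrm{err}_{r+t,u^{(t)}}(g)+(1+q(\ell-1))\Psi(g)\ge1.$$

All the errors at $g$ are nonnegative, by (F2) and (F3). Hence

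$$\mathrm{err}_{r,u}(g)+\sum_{t=1}^{q-1}\mathrm{err}_{r+t,u^{(t)}}(g)\mathbf 1_{R_t}+(1+q(\ell-1))\Psi(g)\ge1.$$

Take expectations. By (F2), the first term has mean at most $\mathrm{err}_{r,u}(h)$. By Lemma 4, the sum has mean at most $(q-1)\Psi(h)$. By (F1), $\mathbb E\Psi(g)\le\Psi(h)$. ∎

Now let $\varepsilon'=\theta\eta/N$, and consider an $\varepsilon'$-optimal policy of the game. At the root, Lemma 3 and the constraints give

$$V_0\le\eta+\varepsilon',\qquad\delta_\omega\le2\varepsilon',\qquad\mathrm{err}_{0,u_0}\le\varepsilon'.$$

In particular, $\Psi(\mathrm{root})\le5\eta$. Averaging Lemma 5 over the first action gives

$$\Pr(\text{first symbol}\ne\text{target})\le\varepsilon'+5(1+qd)\eta=O(1/d).\tag{7}$$

For large $d$, the policy's most likely first symbol is therefore the target.

### C.4 Conversion to a Discounted RCMDP

Add an absorbing sink, to which all answer states lead. To *thin* a transition by a factor means to execute it with that probability and otherwise go to the sink. We thin two kinds of transitions:

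- The last selection step is thinned by $\lambda=\sigma/m_\tau$. If $m_\tau=1$, the step is deterministic and we take $\lambda=1$ instead.
- The transition of each test is thinned by $\sigma/p$.

**Radius.** We give reference rows, independent of $f$, for which all likelihood ratios are at most $e^\rho$.

- For drawing $I$, use the uniform distribution. The ratio is at most $1+\theta p\le e^\rho$.
- For shrinking the set of exits, use a uniformly random subset. The ratio is at most $m_j/m_{j+1}\le e^\rho$.
- A thinned row has $m$ possible successors besides the sink, where $m=m_\tau$ or $p^2$. Each has mass at most $\sigma/m$. Put reference mass $e^{-\rho}$ on the sink and $(1-e^{-\rho})/m$ on each other successor.

All other rows are deterministic.

**Costs.** For a non-sink state $s$, let $w(s)$ be the product of the discount and thinning factors along a path to $s$. This does not depend on the path, since $s$ records its level and phase. Moreover, $w(s)\ge w_0:=\gamma^T\lambda^d\sigma/p$.

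Let $\tilde c_n$ be the game costs, so that $|\tilde c_n|\le B$. Put $\zeta=w_0/(2B)$ and define

$$c_n(s,a)=\tfrac12+\zeta\,\tilde c_n(s,a)/w(s)\in[0,1],$$

with cost $1/2$ at the sink. By backward induction, the robust value of a history $h$ ending at $s$ is $H/2+\zeta V_n(h)/w(s)$. Thus $J_n=H/2+\zeta V_n(\mathrm{root})$, and we transform the thresholds in the same way.

A policy is $\varepsilon'$-optimal in the game exactly when it is $\varepsilon_d$-optimal in the RCMDP, where

$$\varepsilon_d=\zeta\varepsilon'\ge\gamma^2(\lambda\gamma^{\tau+3})^d/\operatorname{poly}(d).\tag{8}$$

### C.5 Finding the Target Takes $L$ Rounds

**Lemma 6.** *Let $f$ be uniformly random. An algorithm that uses $L-1$ rounds, each with at most $2^{d^2}$ evaluations, outputs the target with probability $o(1)$ as $d\to\infty$.*

*Proof.* Fix the algorithm's random seed. We simulate each round of evaluations by one round of parallel queries to $f$.

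To evaluate a policy, it suffices to find a worst-case word at every history-action pair of a link test. The rest is backward induction over known sets. For the constraints, a known word of $\mathsf D$ is worst-case.

For the objective, the policy determines a score for each word of $\mathsf C\cup\mathsf D$. List the words by decreasing score, with ties in a fixed order. The evaluator returns the first word of the list that lies in $Z$. To find it, query $f$ at the first $k$ codewords of the list that were not queried in earlier rounds. If any of them lies in $Z$, the answer is determined. Each lies outside $Z$ independently with probability $1/p$, so this search fails with probability at most $p^{-k}$.

There are at most $(SA)^{T+1}=p^{O(d)}$ searches per evaluation. The total number of queries is therefore at most

$$\bar Q=L\cdot2^{d^2}\cdot p^{O(d)}\cdot k=p^{o(k)}.$$

In particular, unqueried codewords never run out. The simulation fails with probability at most $\bar Qp^{-k}=o(1)$.

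It remains to bound the success probability of a query algorithm. Let $u_t=f^t(u_0)$, and reveal $f(u_{t-1})$ for free in round $t$. Call $t$ *good* if $f(u_t)$ is still unrevealed after round $t$. Then $0$ is good.

Suppose that $t-1$ is good. Given the first $t-1$ rounds, $u_t$ is uniform on $\mathsf C$, while the queries of round $t$ are fixed. So $t$ is good except with probability $(\bar Q+L)p^{-k}$. Hence $L-1$ is good except with probability $L(\bar Q+L)p^{-k}=o(1)$. In that case $u_L$ is uniform given everything revealed, and the target is guessed with probability $1/p$. ∎

### C.6 Choice of Parameters

By (7) and Lemma 6, finding an $\varepsilon_d$-optimal policy with probability $2/3$ for every $f$ takes at least $q^d$ rounds.

*Part (a).* As $q\to\infty$, we have $\tau=\rho^{-1}\log q+O(1)$. By (2), $\lambda$ stays bounded away from zero. Therefore

$$\frac{\log q}{\log\big(1/(\lambda\gamma^{\tau+3})\big)}\longrightarrow\frac{\rho}{\log(1/\gamma)}.$$

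Fix $q$ so that this ratio exceeds $\kappa$, and let $d=\lceil\kappa\log(1/\varepsilon)/\log q\rceil$. Then $q^d\ge\varepsilon^{-\kappa}$, and (8) gives $\varepsilon_d\ge\varepsilon$ for small $\varepsilon$. The instance size is $\operatorname{poly}(d)=\operatorname{polylog}(1/\varepsilon)$. The allowed number $2^{d^2}$ of evaluations per round exceeds every polynomial in $1/\varepsilon$.

*Part (b).* Take $q=2$, $\rho=\log2$, $d=H$ and $\gamma=1-1/H$. Then $\tau=2$, $m_\tau=1$ and $\lambda=1$. So (8) gives $\varepsilon_d\ge1/\operatorname{poly}(H)$, while $q^d=2^H$. ∎

## D Proof of Theorem 2

**Construction.** Let $m$ be a large odd integer and let $M=m^4$. Draw hidden vectors $z_1,\dots,z_m\in\{\pm1\}^M$ independently and uniformly. Assign each $z_i$ to a block $\beta(i)$ in one of two ways:

- *Case I.* There is $B=1$ block, shared by all vectors.
- *Case II.* There are $B=m$ blocks, and $\beta(i)=i$.

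The states are an initial root, a sink, two markers $e_0,e_1$, and leaves $(\beta,j,\varsigma)$ with $\beta\le B$, $j\le M$ and $\varsigma=\pm1$. All states except the root lead to the sink. At a leaf, the agent picks a bit $a$ and pays $c_0=1-a$ and $c_1=a$. Marker $e_n$ has $c_n=1$. All other costs are zero.

For a parameter $w\le1/2$, the root has the following uncertain rows under either action. The remaining mass goes to the sink.

- Row $P_i$ puts mass $w$ on $e_0$ and $w/M$ on each leaf $(\beta(i),j,z_i(j))$.
- Row $P^\beta$ puts mass $w$ on $e_1$ and spreads mass $w$ uniformly over block $\beta$.

Given the root action, let $\varphi$ be the probability of playing $1$ at each leaf. Let $F_i(\varphi)$ be its mean over the leaves of $P_i$, and let $F^\beta(\varphi)$ be its mean over block $\beta$. Because of the markers, some $P_i$ is worst-case for the objective and some $P^\beta$ is worst-case for the constraint. The two worst-case returns are

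$$\gamma w\big(2-\min_iF_i(\varphi)\big)\qquad\text{and}\qquad\gamma w\big(1+\max_\beta F^\beta(\varphi)\big).$$

Set $b_1=3\gamma w/2$. Both expressions are convex in $\varphi$. So we may replace the output policy by its average $\varphi$ over the root action.

**A good policy exists.** We show that, with probability $1-o(1)$, some $\varphi$ has every $F^\beta=1/2$ and every $F_i\ge1/2+g$.

In Case II, take $\varphi(i,j,\varsigma)=\mathbf 1\{\varsigma=z_i(j)\}$ and $g=1/2$.

In Case I, let $\varphi$ indicate the majority sign of $z_1(j),\dots,z_m(j)$. Hölder's inequality gives $\mathbb E|\sum_iz_i(j)|\ge\sqrt{m/3}$. By symmetry, $\mathbb EF_i\ge1/2+1/(2\sqrt{3m})$. Hoeffding's inequality then gives the claim with $g=1/(4\sqrt m)$.

On this event, if $\varepsilon\le\gamma wg/4$, every $\varepsilon$-optimal policy satisfies

$$F_i(\varphi)-F^{\beta(i)}(\varphi)\ge g/2\quad\text{for all }i.\tag{9}$$

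**It cannot be found quickly.** The answer to an evaluation is determined by two indices $i$, one for each root action, and their vectors $z_i$. Suppose that an algorithm makes fewer than $m/2$ evaluations. Fix its random seed and a sequence of returned indices.

The output for this sequence is a function of the listed vectors, so it is independent of some unlisted $z_i$. Over this $z_i$, the mean of $F_i(\varphi)$ is $F^{\beta(i)}(\varphi)$. By Hoeffding's inequality, (9) has probability at most $e^{-Mg^2/2}$. A union bound over at most $m^m$ sequences gives probability $o(1)$. Thus $m/2$ evaluations are necessary.

**Radius.** Let $c=1-e^{-\rho/2}$. The reference row puts mass $1-c$ on the sink, $c/4$ on each marker, and $c/2$ uniformly on the leaves. Likelihood ratios are at most $e^{\rho/2}$ at the sink. Elsewhere they are at most $4wB/c$, on total mass $2w$.

- In Case I, $w=c/4$ gives $D_\infty\le\rho$. We may take $m=\Omega(\varepsilon^{-2})$.
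- In Case II with $1<\alpha<\infty$, we have $e^{(\alpha-1)D_\alpha}\le e^{(\alpha-1)\rho/2}+2w(4wm/c)^{\alpha-1}$. So $D_\alpha\le\rho$ when $w$ is a small constant times $m^{-(\alpha-1)/\alpha}$. We may take $m=\Omega(\varepsilon^{-\alpha/(\alpha-1)})$.
- In Case II with $\alpha=1$, we have $D_1\le\rho/2+2w\log(4m/c)$. So $w=\Theta(1/\log m)$ is allowed, and we may take $m=\exp(\Omega(1/\varepsilon))$.

Only the first transition is uncertain, so the static and dynamic models coincide. ∎

## E Proof of Theorem 3

**Reduction to regret.** Each update in Step 2 lowers $b_0$ by at least $\varepsilon/2$. Suppose that the final $b_0$ is below $J^\star$. Then $\pi_{\rm ret}$ is defined and $J_0(\pi_{\rm ret})=b_0+\varepsilon<J^\star+\varepsilon$. Its constraint violations are at most $\varepsilon/2$, so it is $\varepsilon$-optimal.

Suppose instead that $b_0\ge J^\star$ throughout. We derive a contradiction. In Step 3 we always have $\Delta_{b_0}(\pi_k)>\varepsilon/2$, whereas $\Delta_{b_0}(\pi^\star)\le0$. Hence

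$$J_{n_k}^{\xi_k}(\pi_k)-J_{n_k}^{\xi_k}(\pi^\star)>\varepsilon/2\quad\text{for every }k.$$

Sum (1) over $k$, and apply Lemma 2 at each history with $\ell_k=G_k(h,\cdot)$ and $\sigma_k=Hy_k(h)$. This gives

$$\frac\varepsilon2<4H\sqrt{\log A}\,\sum_{t\ge0}\gamma^t\Gamma_t,\qquad\Gamma_t=\frac1K\sum_{|h|=t}x^{\pi^\star}(h)\Big(\sum_{k\le K}y_k(h)^2\Big)^{1/2}.\tag{10}$$

Each $x^{\pi^\star}y_k$ is a distribution on histories of length $t$, so $\Gamma_t\le1$.

For parts (a) and (b), let $\bar{\mathbb E}$ denote expectation over histories of length $t$ under $\pi^\star$ and the reference kernel $\bar P$. Let $Y_k=y_k/y^{\bar P}$ and $Y=(Y_1,\dots,Y_K)$. Then $\Gamma_t=\bar{\mathbb E}\|Y\|_2/K$.

**Part (a).** Let $\beta=\min\{\alpha,2\}$. Conditioning on one transition at a time gives $\bar{\mathbb E}Y_k^\beta\le e^{(\beta-1)\rho t}$. By $\|Y\|_2\le\|Y\|_\beta$ and Jensen's inequality,

$$\Gamma_t\le\min\big\{1,(e^{\rho t}/K)^{1-1/\beta}\big\}\le(e^{\rho t}/K)^{1/\nu},$$

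where the last step uses $1/\nu\le1-1/\beta$. The definition of $\nu$ also gives $\gamma e^{\rho/\nu}\le1$. Hence $\gamma^t\Gamma_t\le\min\{\gamma^t,K^{-1/\nu}\}$. Splitting the sum at $t=\lceil(H/\nu)\log K\rceil$ yields

$$\sum_t\gamma^t\Gamma_t\le H(2+\log K)K^{-1/\nu}.$$

For the stated $K$, this contradicts (10).

**Part (b).** Split each $Y_k$ according to whether $Y_k\le\sqrt K$. Since $\bar{\mathbb E}Y_k=1$, the small parts have expected $\ell_2$ norm at most $K^{3/4}$.

The chain rule gives $\bar{\mathbb E}[Y_k\log Y_k]\le\rho t$. Since $y\log y\ge-1$ for all $y\ge0$,

$$\bar{\mathbb E}\big[Y_k\mathbf 1\{Y_k>\sqrt K\}\big]\le\frac{2(\rho t+1)}{\log K}.$$

Bounding the large parts by their $\ell_1$ norm, we obtain

$$\sum_t\gamma^t\Gamma_t\le HK^{-1/4}+\frac{2(\rho H^2+H)}{\log K}.$$

This contradicts (10) when $C$ is large enough.

**Part (c).** Let $K_P$ be the number of iterations with $\xi_k=P$. Then $(\sum_ky_k(h)^2)^{1/2}\le\sum_P\sqrt{K_P}\,y^P(h)$. Therefore

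$$\Gamma_t\le\frac1K\sum_P\sqrt{K_P}\le\sqrt{|\mathcal U|/K}.$$

For the stated $K$, this again contradicts (10). ∎
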